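\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\sym}{sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sD}{\widetilde{D}}

\title{Probability amplification and asymptotic relative submajorization in convex theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perry, Vrana and Werner found the rate at which one quantum dichotomy relatively submajorizes another with subexponentially small success probability, and expected that the same rate can be reached with probability tending to one. We confirm this, and show that such an amplification does not depend on quantum mechanics. Let the tests on copies of a finite dimensional system be given by informationally complete convex cones that are closed under tensor products and permutations and admit an open set of ancilla states. Call a state regular if a slightly less noisy copy of it can be made from finitely many copies. We prove that a test accepting $n$ copies of a regular state with probability $2^{-o(n)}$ can be turned into one that accepts with probability exponentially close to one, at an arbitrarily small loss in rates. For a regular state and an interior alternative, this gives Stein's lemma with an exponential strong converse in every such theory, and a sharp threshold for transformations into quantum dichotomies. Examples are the interior states of locally tomographic general probabilistic theories, and full rank distillable states under separable or PPT measurements. As an application we prove an exponential strong converse for entanglement distillation from any full rank state under separable or PPT operations.
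\end{abstract}

\section{Introduction}

A dichotomy is a pair of states, and in the resource theory introduced by Matsumoto \cite{matsumoto} dichotomies are compared by applying one channel to both members. If the second state has to be transformed exactly and the first one with vanishing error, the optimal rate is a ratio of relative entropies \cite{bst,ww}. Perry, Vrana and Werner \cite{pvw} studied a more demanding comparison based on relative submajorization \cite{renes}, in which the image of $\rho^{\otimes n}$ must dominate $p_n{\rho'}^{\otimes m}$ as an operator. Using asymptotic spectra, they showed that with success probabilities $2^{-o(n)}$ the optimal rate from $(\rho,\sigma)$ to $(\rho',\sigma')$ is
\begin{equation}\label{eq:pvw}
\inf_{\alpha>1}\frac{\sD_\alpha(\rho\|\sigma)}{\sD_\alpha(\rho'\|\sigma')},
\end{equation}
where $\sD_\alpha$ is the sandwiched R\'enyi divergence \cite{mdsft,wwy}. The method does not see subexponential factors. By analogy with bipartite entanglement \cite{jv}, they expected that the success probability can in fact tend to $1$ at the same rate \cite[Section 5]{pvw}.

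The general question is whether what can be done with probability $2^{-o(n)}$ can also be done almost surely. For hypothesis testing this is the exponential strong converse property, and its known proofs use special features of the theory. Classically one has the blowing-up lemma \cite{agk}. In quantum theory one uses operator inequalities \cite{hp,on,mo}. Hilbert space methods also underlie the generalized quantum Stein's lemma \cite{bp,hy,lami} and the recent strong converse for channels \cite{ss,gjl}, and these arguments need not respect restrictions on the measurements. For separable or PPT measurements the exponent at vanishing error is a regularized measured relative entropy \cite{bhlp}, and R\'enyi exponents have been computed for highly symmetric states \cite{rsb}. Outside quantum theory, Stein's lemma has been extended to Euclidean Jordan algebras \cite{sah}. We are not aware of a published general strong converse in either setting.

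In this paper we show that amplification follows from convexity. Suppose that the tests on $n$ copies of a finite dimensional system are the functionals $T$ such that both $T$ and its complement lie in a closed convex cone $E_n$, and that
\begin{enumerate}[(i)]
\item the cones are closed under tensor products and permutations of the copies,
\item measurements on one copy are informationally complete,
\item the states in some open set may be used as ancillas.
\end{enumerate}
Suppose also that $\rho$ is \emph{regular}, meaning that finitely many copies can be turned into one slightly less noisy copy (Definition~\ref{def:regular}). Let $\beta_n^*(p)$ be the smallest type II error of a test that accepts $\rho^{\otimes n}$ with probability at least $p$. The alternative may be a power of an interior state, or a correlated composite hypothesis with mild closure properties. Then for every $\gamma>0$ there is a $c>0$ such that, for all large $n$,
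\begin{equation}\label{eq:main}
\beta^*_{\lceil(1+\gamma)n\rceil}(1-2^{-cn})\le 2^{\gamma n}\beta_n^*(2^{-cn}).
\end{equation}

It follows that, for regular $\rho$ and interior $\sigma$, the regularized measured R\'enyi divergences of the theory converge to the regularized measured relative entropy as $\alpha\downarrow1$ (Theorem~\ref{thm:stein}). With these divergences in the numerator, \eqref{eq:pvw} is a sharp threshold for transformations into any quantum dichotomy: the success probability tends exponentially to $1$ below it and to $0$ above it (Theorem~\ref{thm:pairs}). In ordinary quantum theory the continuity at $\alpha=1$ is already known for all states, so this last step confirms the expectation of \cite{pvw} without any regularity assumption. The amplification also applies to probabilistic protocols. We use this to prove that, for full rank states, distillable entanglement under separable or PPT operations has an exponential strong converse (Theorem~\ref{thm:distillation}).

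The results have two limitations. We do not know whether regularity can be dropped in general, although for an arbitrary state we prove the strong converse at all but countably many levels of added noise. Moreover, it is essential that the tests are specified by a cone, so LOCC measurements are not covered.

The proof treats a test as the polynomial $z\mapsto T(z^{\otimes n})$. Replacing a small fraction of the copies by an ancilla translates this polynomial. If we first localize it and then average over the ancilla, it becomes constant near the state of interest up to an exponentially small error, even at complex points. The holomorphic functional calculus converts this pointwise statement into an inequality in the cone $E_n$. The averaged test can therefore be divided by its small acceptance probability and still be a test. The use of replacement noise is inspired by Lami's blurring \cite{lami}, and sacrificing a few copies to control the rest goes back to the exponential de Finetti theorem \cite{renner}. The passage from pointwise to norm bounds plays the role of the postselection technique \cite{ckr}, and is an instance of the principle that submultiplicative norms are asymptotically supremum norms \cite{finski}.

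Section~\ref{sec:prelim} introduces convex theories and recalls the pinching estimates. Section~\ref{sec:spectrum} studies the algebra of symmetric tests and its spectrum. In Section~\ref{sec:amplification} we prove the amplification theorem, and in Section~\ref{sec:rates} we apply it to hypothesis testing, pair transformations and entanglement distillation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convex theories}

Logarithms are to base $2$. For $T\in(V^{\otimes(n+1)})^*$ and $x\in V$, we write $T(\cdot\otimes x)$ for the functional on $V^{\otimes n}$ obtained by inserting $x$ in the last slot.

\begin{definition}[convex theory]
A convex theory consists of a real vector space $V$ of finite dimension $d\ge2$, a functional $u\in V^*$, and closed convex cones $E_n\subseteq(V^{\otimes n})^*$ with $E_0=\R_{\ge0}$. An \emph{ancilla} is a vector $\tau$ with $u(\tau)=1$ such that $T(\cdot\otimes\tau)\in E_n$ for all $n\ge0$ and $T\in E_{n+1}$. We require that
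\begin{enumerate}[(i)]
\item each $E_n$ is permutation invariant, and $T\otimes T'\in E_{n+m}$ for $T\in E_n$ and $T'\in E_m$,
\item $u$ is an interior point of $E_1$,
\item the set of ancillas has nonempty interior in the hyperplane $\{u=1\}$.
\end{enumerate}
\end{definition}

We write $u_n=u^{\otimes n}$, and $T\le T'$ if $T'-T\in E_n$. A \emph{test} is a functional with $0\le T\le u_n$, and a \emph{measurement} is a finite family in $E_n$ with sum $u_n$. A \emph{state} is a vector $\rho$ with $u(\rho)=1$ and $T(\rho^{\otimes n})\ge0$ for all $n$ and $T\in E_n$. Interior states and interior ancillas are interior points of the respective subsets of $\{u=1\}$.

The ancillas form a closed convex set of states, which is bounded by (ii). Elements of $E_n$ are nonnegative on any product whose factors are ancillas or copies of one fixed state. By expanding tensor powers, it follows that a mixture of a state and an ancilla is a state.

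There are three main examples.
\begin{enumerate}[(a)]
\item In \emph{quantum theory}, $V$ is the space of Hermitian operators, $u=\Tr$, and $E_n$ is the positive semidefinite cone.
\item In a locally tomographic \emph{general probabilistic theory} \cite{barrett}, the $n$-copy system has a permutation invariant cone of states $C_n\subseteq V^{\otimes n}$, and $E_n$ is its dual cone. Here $C_1$ is closed, pointed and generating, and both families of cones are closed under tensor products. Every state is an ancilla. This includes the minimal and the maximal tensor powers of any such cone $C_1$.
\item For a bipartite quantum system $AB$, let $E_n$ be the cone of \emph{separable} operators, or of positive operators with positive partial transpose (\emph{PPT}), across $A^n:B^n$. All density operators are states. The ancillas are exactly the separable, respectively PPT, density operators. Necessity follows by inserting $\tau$ into a product of maximally entangled projections on $A_1A_2$ and $B_1B_2$. We call a completely positive map \emph{free} if its Choi operator is separable, respectively PPT. Free maps are closed under sums, compositions and tensor products, and their adjoints preserve the cones.
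\end{enumerate}

\begin{definition}[regular state]\label{def:regular}
A state $\rho$ is regular if
\begin{equation}\label{eq:regular}
\rho=(1-\theta)P(\rho^{\otimes m})+\theta\tau
\end{equation}
for some $m\ge1$, $\theta\in(0,1)$, interior ancilla $\tau$, and linear map $P:V^{\otimes m}\to V$ such that $u\circ P=u_m$ and $T\circ(\id^{\otimes n}\otimes P)\in E_{n+m}$ for all $n\ge0$ and $T\in E_{n+1}$.
\end{definition}

\begin{lemma}\label{lem:regular}
Every interior ancilla is regular. In example (c), let $\rho$ be a full rank density operator whose copies can be turned by free channels into a Bell pair with arbitrarily small error. Then $\rho$ is regular, and $P$ can be chosen free.
\end{lemma}
\begin{proof}
For the first claim take $P=\id$ and $\tau=\rho$. For the second, let $\pi$ be the maximally mixed state and choose $\theta$ so small that $(\rho-\theta\pi)/(1-\theta)$ is a density operator. By distillation and teleportation, a free channel $P$ prepares this operator from copies of $\rho$ with arbitrarily small error. The vector $\tau$ determined by \eqref{eq:regular} is then arbitrarily close to $\pi$, which is an interior ancilla.
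\end{proof}

Every state that is not PPT is distillable by PPT channels \cite{evww}. In the PPT theory, a density operator is therefore regular whenever both it and its partial transpose are invertible.

The next definition lists the properties of the type II error that we use.

\begin{definition}[cost]
A cost is a sequence of functions $\beta_n:E_n\to\R_{\ge0}$ that are subadditive, positively homogeneous, monotone and permutation invariant, with $\beta_0(1)=1$, such that for some $L\ge1$ and all ancillas $\tau$
\begin{equation}\label{eq:cost}
\beta_{n+1}(T\otimes u)\le\beta_n(T),\qquad \beta_n(T'(\cdot\otimes\tau))\le L\beta_{n+1}(T')
\end{equation}
for all $T\in E_n$ and $T'\in E_{n+1}$.
\end{definition}

\begin{lemma}\label{lem:cost}
If $\sigma$ is an interior state, then $\beta_n(T)=T(\sigma^{\otimes n})$ is a cost. Moreover, for every state $\rho$ there is a constant $C$ such that $T(\rho^{\otimes n})\le2^{Cn}T(\sigma^{\otimes n})$ for all $T\in E_n$.
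\end{lemma}
\begin{proof}
There is a $\theta\in(0,1)$ such that for every ancilla $\tau$ we have $\sigma=\theta\tau+(1-\theta)\sigma_+$ with a state $\sigma_+$. Expanding $\sigma^{\otimes n}$ shows that $T'(\sigma^{\otimes n}\otimes\sigma_+)\ge0$, which gives \eqref{eq:cost} with $L=1/\theta$. The other properties are clear. An interior ancilla $\tau$ is a mixture of $\rho$, with some weight $\theta'>0$, and another ancilla. Hence $T(\sigma^{\otimes n})\ge\theta^nT(\tau^{\otimes n})\ge(\theta\theta')^nT(\rho^{\otimes n})$.
\end{proof}

Composite alternatives also give costs. Let $\mathcal F_n\subseteq V^{\otimes n}$ be nonempty sets of normalized vectors that are nonnegative on $E_n$. Suppose that they are closed under permutations, under discarding a copy, and under appending a fixed interior ancilla $\sigma_0$. Then $\beta_n(T)=\sup_{\sigma_n\in\mathcal F_n}T(\sigma_n)$ is a cost, because $\sigma_0$ is a mixture of any given ancilla, with a uniformly positive weight, and another ancilla. If in examples (a) and (c) the sets $\mathcal F_n$ consist of density operators, then $\sigma_0$ may be any full rank state, since $\tau\le L\sigma_0$ as operators. This includes the families of Brand\~ao and Plenio \cite{bp}.

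\subsection{Pinching}

Pinching will be needed only for the target of a pair transformation. Let $\rho',\sigma'$ be density operators on a finite dimensional Hilbert space $\mathcal H'$, with $\sigma'$ invertible. For $\alpha>1$,
\begin{equation}
\sD_\alpha(\rho'\|\sigma')=\frac1{\alpha-1}\log\Tr\left({\sigma'}^{\frac{1-\alpha}{2\alpha}}\rho'{\sigma'}^{\frac{1-\alpha}{2\alpha}}\right)^\alpha .
\end{equation}
This is bounded and nondecreasing in $\alpha$, and tends to the Umegaki relative entropy as $\alpha\downarrow1$ \cite{mdsft,wwy}.

\begin{lemma}[{see \cite[Sections 2.2 and 4]{pvw}}]\label{lem:pinching}
Let $\bar\rho_m=\sum_i\Pi^{(i)}{\rho'}^{\otimes m}\Pi^{(i)}$, where $\Pi^{(i)}$ are the spectral projections of ${\sigma'}^{\otimes m}$, and let $\nu_m=(m+1)^{\dim\mathcal H'}$. Then $\bar\rho_m$ commutes with ${\sigma'}^{\otimes m}$, we have ${\rho'}^{\otimes m}\le\nu_m\bar\rho_m$, and for $\alpha>1$
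\begin{equation}\label{eq:pinched}
\nu_m^{-\alpha}2^{m(\alpha-1)\sD_\alpha(\rho'\|\sigma')}\le\Tr\bar\rho_m^\alpha({\sigma'}^{\otimes m})^{1-\alpha}\le2^{m(\alpha-1)\sD_\alpha(\rho'\|\sigma')}.
\end{equation}
\end{lemma}

\section{The spectrum of the algebra of tests}\label{sec:spectrum}

In this section we show that the size of a symmetric functional is controlled, up to a subexponential factor, by its values under multiplicative functionals. The set of these functionals is analogous to an asymptotic spectrum, but it has to include complex points because we will estimate differences of tests.

Fix a convex theory and let $V_\C$ be the complexification of $V$. For a complex functional $X$ on $V_\C^{\otimes n}$ define
\begin{equation}
\|X\|=\inf\Big\{\max_j|a_j|\ \Big|\ X=\sum_ja_jM_j,\ a_j\in\C,\ (M_j)_j\text{ a measurement}\Big\}.
\end{equation}
For every state $\omega$ there is a measurement $f_1,\dots,f_d$ which is a basis of $V^*$ and satisfies $f_i(\omega)=1/d$. Indeed, take $f_i=u/d+\epsilon h_i$ with $\epsilon$ small, where the $h_i$ span the annihilator of $\omega$ and sum to zero. Tensor powers of this measurement show that $\|X\|$ is finite. Mixing measurements gives the triangle inequality, and evaluation on products of ancillas shows that $\|\cdot\|$ is a norm.

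Directly from the definition, this norm is permutation invariant, is submultiplicative under tensor products, and does not increase when an ancilla is inserted. Tests have norm at most $1$. Since the cones are closed, every real $X$ satisfies
\begin{equation}\label{eq:order}
-\|X\|u_n\le X\le\|X\|u_n .
\end{equation}

To $X$ we associate the homogeneous polynomial $\widehat X(z)=X(z^{\otimes n})$. It depends only on the average $\sym X$ of $X$ over permutations. In this way we identify symmetric functionals with homogeneous polynomials, and we transfer the norm to the latter.

\begin{definition}[spectrum]
The spectrum $K$ is the set of $z\in V_\C$ such that $|g(z)|\le\|g\|$ for every homogeneous polynomial $g$.
\end{definition}

The set $K$ is compact and contains every state. For $z\in K$ we have $|\widehat T(z)|\le1$ for every test $T$, and $\sum_i|f_i(z)|\le1$ for every single-copy measurement $(f_i)_i$. Let $|\cdot|$ be the norm on $V_\C$ whose unit ball is the complex absolutely convex hull of the ancillas.

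\begin{lemma}\label{lem:fat}
If $z\in K$ and $|y|\le\eta$, then $z+y\in(1+\eta)K$.
\end{lemma}
\begin{proof}
Let $X$ be symmetric of degree $n$. Inserting $y$ in $j$ slots gives a symmetric functional of norm at most $\eta^j\|X\|$. Therefore
\[
|\widehat X(z+y)|\le\sum_j\binom nj|X(z^{\otimes(n-j)}\otimes y^{\otimes j})|\le(1+\eta)^n\|X\|.\qedhere
\]
\end{proof}

We use the holomorphic functional calculus in the following form \cite[Chapter I, \S4]{bourbaki}. Let $b_1,\dots,b_d$ be elements of a commutative unital complex Banach algebra $\mathcal B$. Let $U\subseteq\C^d$ be an open set containing $(\chi(b_1),\dots,\chi(b_d))$ for every character $\chi$ of $\mathcal B$. Then there is a unital homomorphism from the holomorphic functions on $U$ to $\mathcal B$, continuous for locally uniform convergence, that sends the $i$th coordinate function to $b_i$.

\begin{proposition}\label{prop:spectral}
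For every $\eta>0$ there is a constant $C_\eta$ such that every homogeneous polynomial $g$, of any degree $n$, satisfies
\begin{equation}
\|g\|\le C_\eta(1+\eta)^n\max_{z\in K}|g(z)|.
\end{equation}
\end{proposition}
\begin{proof}
The product of polynomials corresponds to the symmetrized tensor product, so $\|gg'\|\le\|g\|\|g'\|$. The series $\sum_ng_n$ with $g_n$ homogeneous of degree $n$ and $\sum_n\|g_n\|<\infty$ therefore form a commutative unital Banach algebra. Let $b_1,\dots,b_d$ be a basis of $V^*$. A character acts on polynomials as evaluation at some $z\in V_\C$, and $z\in K$ because characters are contractive.

Apply the functional calculus with $U=K+\{y\mid|y|<\eta\}$. It maps each polynomial to itself, so continuity gives $\|g\|\le C_\eta\sup_U|g|$ with a constant independent of $g$. By Lemma~\ref{lem:fat}, $U\subseteq(1+\eta)K$.
\end{proof}

We also need tests that single out one state within the whole spectrum. For a state $\omega$ and $\epsilon>0$ let
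\begin{equation}
U_\epsilon(\omega)=\{z\in V_\C\mid |z-u(z)\omega|<\epsilon|u(z)|\}.
\end{equation}
This set is open and invariant under multiplication by nonzero scalars.

\begin{proposition}\label{prop:filter}
For every state $\omega$ and $\epsilon>0$ there are $a>0$ and tests $Q_k$ on $2k$ copies, implemented by single-copy measurements, such that for all large $k$
\begin{equation}
\widehat Q_k(\omega)\ge1-2^{-ak},\qquad |\widehat Q_k(z)|\le2^{-ak}\quad\text{for }z\in K\setminus U_\epsilon(\omega).
\end{equation}
\end{proposition}
\begin{proof}
Let $f_1,\dots,f_d$ be a measurement that is a basis of $V^*$, with $f_i(\omega)=1/d$. For a strictly positive probability vector $t$ put
\[
\phi(t,z)=|u(z)|\prod_i\left(\frac{|f_i(z)|}{t_i}\right)^{t_i}.
\]
If $t$ is uniform and $z\in K$, the inequality of arithmetic and geometric means gives $\phi(t,z)\le|u(z)|\sum_i|f_i(z)|\le1$. Equality requires $|f_i(z)|=1/d$ for all $i$ and $|\sum_if_i(z)|=1$. In that case all $f_i(z)$ are equal, so $z=u(z)\omega\in U_\epsilon(\omega)$. By compactness there are $a_0>0$ and a neighbourhood $\mathcal N$ of the uniform distribution such that $\phi\le2^{-a_0}$ on $\mathcal N\times(K\setminus U_\epsilon(\omega))$.

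Let $Q_k$ measure each of the first $k$ copies, ignore the others, and accept if the empirical distribution lies in $\mathcal N$. The first bound follows from Hoeffding's inequality. There are at most $(k+1)^d$ empirical distributions, and $t$ is the empirical distribution of at most $\prod_it_i^{-kt_i}$ sequences. Hence $|\widehat Q_k(z)|\le(k+1)^d2^{-a_0k}$ on $K\setminus U_\epsilon(\omega)$.
\end{proof}

\section{Amplification}\label{sec:amplification}

Call a linear map $V^{\otimes N}\to V^{\otimes n}$ an \emph{elementary operation} if it can be implemented by random choices, permutations, discarding copies, inserting ancillas, and measuring single copies with postselection on the outcomes. Composing a test with an elementary operation gives a test. In example (c), elementary operations are free and trace-nonincreasing.

The next theorem provides an elementary operation that leaves most copies untouched, but after which every test is exponentially close to a multiple of one fixed test.

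\begin{theorem}\label{thm:flat}
Let $\omega$ be a state, $\tau$ an interior ancilla, $\delta,\gamma\in(0,1)$, and $\rho=(1-\delta)\omega+\delta\tau$. There is a $c>0$ such that for all large $n$ there are $N\le(1+\gamma)n$, an elementary operation $B:V^{\otimes N}\to V^{\otimes n}$ and a test $F$ with $F(\omega^{\otimes N})\ge1-2^{-cn}$, with the following property. For every test $T$ on $n$ copies, $T\circ B$ is symmetric and there is a number $Z$ such that
\begin{equation}\label{eq:flat}
\|T\circ B-ZF\|\le2^{-cn},\qquad n^{-2d}\,T(\rho^{\otimes n})\le Z\le1 .
\end{equation}
Moreover, $\beta_N(T\circ B)\le(1+\delta L)^n\beta_n(T)$ for every cost with constant $L$.
\end{theorem}
\begin{proof}
\emph{Construction.} Choose a basis $v_1,\dots,v_{d-1}$ of $\ker u$ and write $v(s)=\sum_is_iv_i$. We take the basis vectors so short that $\tau+v(s)$ is an ancilla for all $s$ in the cube $I=[-1,1]^{d-1}$. Integrals over $I$ are with respect to the uniform probability measure. Let
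\begin{equation}
\Lambda_s(z)=(1-\delta)z+\delta u(z)(\tau+v(s)),\qquad s\in I.
\end{equation}
This map replaces its input by an ancilla with probability $\delta$, and $\Lambda_s(\omega)=\rho+\delta v(s)$ is a state.

Put $k=\lfloor\gamma n/4\rfloor$, $M=n+2k$ and $N=n+4k$. Choose $\epsilon>0$ such that $\delta|v(s)|\ge2\epsilon$ on the boundary $\partial I$. Let $Q$ be the test on $2k$ copies given by Proposition~\ref{prop:filter} for $(\rho,\epsilon)$, with exponent $a$. Next choose $\epsilon'\in(0,\epsilon]$ and $c_1>0$ such that
\begin{equation}\label{eq:choice}
(1+\epsilon')^M2^{-ak}\le2^{-c_1n}
\end{equation}
for all large $n$. Let $Q'$ be the test on $2k$ copies for $(\omega,\epsilon')$, with exponent $a'$. Define $B$ and $F$ by
\begin{equation}\label{eq:B}
T\circ B=\sym\left(\int_I(T\otimes Q)\circ\Lambda_s^{\otimes M}\,ds\ \otimes Q'\right),\qquad F=\sym(u_M\otimes Q').
\end{equation}
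Then $B$ is an elementary operation and $F(\omega^{\otimes N})\ge1-2^{-a'k}$. None of these choices depends on $T$.

Fix a test $T$ and consider the homogeneous polynomials of degree $M$
\[
g=\widehat T\widehat Q,\qquad h(z)=\int_Ig(\Lambda_s(z))\,ds .
\]
Both come from tests, so they are bounded by $1$ on $K$. Set $Z=h(\omega)$.

\emph{The size of $Z$.} The polynomial $G(s)=g(\rho+\delta v(s))$ is nonnegative on $I$, has degree at most $M$, and satisfies $\int_IG=Z$. For the uniform measure on $[-1,1]$, the polynomials of degree at most $M$ have the reproducing kernel $\sum_{j\le M}(2j+1)\mathsf P_j(x)\mathsf P_j(y)$, where the Legendre polynomials satisfy $|\mathsf P_j|\le1$. The kernel is thus bounded by $(M+1)^2$. Using it in each variable gives $G(0)\le(M+1)^{2(d-1)}Z$. Since $G(0)\ge T(\rho^{\otimes n})/2$ for large $n$, the bounds on $Z$ follow.

\emph{The polynomial $h$ is almost constant near $\omega$.} Let $y\in V_\C$ with $u(y)=0$ and $|y|<\epsilon'$. Write $(1-\delta)y=\delta v(w)$ with $w\in\C^{d-1}$. Then $\sum_i|w_i|\le C$ for a constant $C$ independent of $n$, $T$ and $y$, and
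\[
h(\omega+y)=\int_IG(s+w)\,ds .
\]
For $s\in\partial I$ and $t\in[0,1]$ we have $G(s+tw)=g(\zeta)$, where $\zeta=\rho+\delta v(s)+t(1-\delta)y$. This point lies within distance $\epsilon'$ of a state, so $\zeta/(1+\epsilon')\in K$ by Lemma~\ref{lem:fat}. Also $u(\zeta)=1$ and $|\zeta-\rho|\ge2\epsilon-\epsilon'\ge\epsilon$, so $\zeta/(1+\epsilon')\notin U_\epsilon(\rho)$. By the choice of $Q$ and \eqref{eq:choice},
\begin{equation}\label{eq:boundary}
|G(s+tw)|\le(1+\epsilon')^M2^{-ak}\le2^{-c_1n}.
\end{equation}
Now
\[
\frac{d}{dt}\int_IG(s+tw)\,ds=\sum_iw_i\int_I(\partial_iG)(s+tw)\,ds,
\]
and the $i$th integral on the right is half the difference of the averages of $G(s+tw)$ over the faces $s_i=1$ and $s_i=-1$. Integrating over $t$ and using \eqref{eq:boundary} gives $|h(\omega+y)-Z|\le C2^{-c_1n}$. By homogeneity, and since $|u(z)|\le1$ on $K$,
\begin{equation}\label{eq:near}
|h(z)-Zu(z)^M|\le C2^{-c_1n}\qquad\text{for }z\in K\cap U_{\epsilon'}(\omega).
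\end{equation}

\emph{The norm estimate.} The symmetric functional $T\circ B-ZF$ corresponds to the polynomial $(h-Zu^M)\widehat{Q'}$. On $K\cap U_{\epsilon'}(\omega)$ its modulus is at most $C2^{-c_1n}$ by \eqref{eq:near}. On the rest of $K$ it is at most $2\cdot2^{-a'k}$ by the choice of $Q'$. It is therefore at most $2^{-c_2n}$ on all of $K$, for some $c_2>0$ and all large $n$, uniformly in $T$. Proposition~\ref{prop:spectral} with a sufficiently small $\eta$ now gives \eqref{eq:flat}.

\emph{The cost.} Since $Q,Q'\le u_{2k}$, we have $T\circ B\le\sym(\int_IT\circ\Lambda_s^{\otimes n}ds\otimes u_{4k})$. Expand $\Lambda_s^{\otimes n}$ according to the set of replaced copies. By \eqref{eq:cost}, replacing $j$ copies multiplies the cost by at most $L^j$, so $\beta_n(T\circ\Lambda_s^{\otimes n})\le(1-\delta+\delta L)^n\beta_n(T)$. The integral is a finite convex combination of values of its integrand, and the claim follows.
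\end{proof}

\begin{corollary}\label{cor:noisy}
In the setting of Theorem~\ref{thm:flat}, suppose that $p=T(\rho^{\otimes n})>0$. Then there is a $\lambda\le n^{2d}/p$ such that $\lambda\,T\circ B$ is a test, and this test accepts $\omega^{\otimes N}$ with probability at least $1-3n^{2d}2^{-cn}/p$.
\end{corollary}
\begin{proof}
Let $\xi=2^{-cn}$ and $\lambda=1/(Z+\xi)$. We have $T\circ B\ge0$ by construction, and $T\circ B\le ZF+\xi u_N\le(Z+\xi)u_N$ by \eqref{eq:order}. The acceptance probability is at least $(Z-2\xi)/(Z+\xi)\ge1-3\xi/Z$.
\end{proof}

The positivity of the new test and of its complement are established by two unrelated decompositions. This is the step that requires the tests to be specified by a cone.

The corollary turns a small probability for the noisy state $\rho$ into a high probability for the cleaner state $\omega$. For a regular state we can make up the difference using a few extra copies.

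\begin{theorem}[amplification]\label{thm:amplification}
Let $\rho$ be a regular state and $\gamma\in(0,1)$. There is a $c>0$ such that for all large $n$ and every test $T$ with $T(\rho^{\otimes n})\ge2^{-cn}$, there is a test $T'$ on $n'=\lceil(1+\gamma)n\rceil$ copies with
\begin{equation}
T'(\rho^{\otimes n'})\ge1-2^{-cn}.
\end{equation}
It has the form $T'=\lambda\,T\circ W$, where $\lambda\le2^{\gamma n}$ and $W$ consists of applications of the map $P$ in \eqref{eq:regular} followed by an elementary operation. If a cost is given, then $c$ and $T'$ can be chosen so that also $\beta_{n'}(T')\le2^{\gamma n}\beta_n(T)$.
\end{theorem}
\begin{proof}
Use the notation of \eqref{eq:regular} and let $\rho_+=P(\rho^{\otimes m})$, which is a state. For $0<\delta<\theta$ put
\[
\mu=\frac{\delta(1-\theta)}{\theta(1-\delta)},\qquad\omega=(1-\mu)\rho+\mu\rho_+ .
\]
Then $\omega$ is a mixture of $\rho_+$ and $\tau$, hence a state, and $\rho=(1-\delta)\omega+\delta\tau$. Apply Corollary~\ref{cor:noisy} with $\gamma/2$ in place of $\gamma$, and let $c_0$ be the resulting exponent. If $c\le\min\{c_0/3,\gamma/4\}$, we get for large $n$ a symmetric test $T_1=\lambda\,T\circ B$ on $N\le(1+\gamma/2)n$ copies, with $\lambda\le2^{\gamma n/2}$ and $T_1(\omega^{\otimes N})\ge1-\frac122^{-cn}$.

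The number $T_1(\omega^{\otimes N})$ is the average of $T_1(\rho^{\otimes(N-j)}\otimes\rho_+^{\otimes j})\in[0,1]$ over a binomial variable $j$ with mean $\mu N$. The event $j\le2\mu N$ has probability at least $1/2$. For some such $j$ the test
\[
T'=T_1\circ(\id^{\otimes(N-j)}\otimes P^{\otimes j})
\]
therefore accepts copies of $\rho$ with probability at least $1-2^{-cn}$. It uses at most $(1+2\mu m)N$ copies. If $\delta$ is small enough this is at most $n'$, and we discard any unused copies.

It remains to bound the cost. Consider the convex cone generated by the maps $x\mapsto(f_1\otimes\dots\otimes f_m)(x)\,\tau'$, where $f_i\in E_1$ and $\tau'$ is an ancilla. The map $x\mapsto u_m(x)\tau$ is a tensor product of interior points, so it is an interior point of this cone. Hence $L_Pu_m(\cdot)\tau-P$ belongs to the cone for some $L_P\ge1$. Consequently $S\circ(\id\otimes P)\le L_P\,S(\cdot\otimes\tau)\otimes u_m$ for every $S\ge0$, and each application of $P$ multiplies the cost by at most $LL_P$. Thus
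\[
\beta_{n'}(T')\le2^{\gamma n/2}(1+\delta L)^n(LL_P)^{2\mu N}\beta_n(T).
\]
Since $\mu\to0$ as $\delta\to0$, we can fix $\delta$ at the outset so that the prefactor is at most $2^{\gamma n}$.
\end{proof}

\section{Rates for transformations with high success probability}\label{sec:rates}

\subsection{Strong converse exponents}

Let $\rho$ be a state and $\sigma$ an interior state of a convex theory. For $\alpha\ge1$ define the regularized measured R\'enyi divergence
\begin{equation}
D_\alpha(\rho\|\sigma)=\sup_{n}\frac1n\sup_{(M_j)}D^{\mathrm{cl}}_\alpha\big((M_j(\rho^{\otimes n}))_j\,\big\|\,(M_j(\sigma^{\otimes n}))_j\big),
\end{equation}
where the inner supremum is over measurements on $n$ copies. Here $D^{\mathrm{cl}}_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_jp_j^\alpha q_j^{1-\alpha}$, and $D_1^{\mathrm{cl}}$ is the Kullback--Leibler divergence. By superadditivity the supremum over $n$ is a limit. The result is nondecreasing in $\alpha$, and bounded by Lemma~\ref{lem:cost}. We write $D_{1+}=\inf_{\alpha>1}D_\alpha$, and for $r\ge0$
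\begin{equation}
R^*(r)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big[r-D_\alpha(\rho\|\sigma)\big].
\end{equation}
This function is nonnegative, nondecreasing and $1$-Lipschitz, and it vanishes exactly for $r\le D_{1+}(\rho\|\sigma)$. The following is the formula of Mosonyi and Ogawa \cite{mo} in its measured form. It holds in any theory by a convexity argument.

\begin{proposition}\label{prop:exponent}
Every test with $T(\sigma^{\otimes n})\le2^{-nr}$ satisfies $T(\rho^{\otimes n})\le2^{-nR^*(r)}$. Conversely, if $R>R^*(r)$, then for all large $n$ there is a test with $T(\sigma^{\otimes n})\le2^{-nr}$ and $T(\rho^{\otimes n})\ge2^{-nR}$.
\end{proposition}
\begin{proof}
For $s\in[0,1]$ let
\[
\psi(s)=\sup_{n,T}\frac1n\log\frac{T(\rho^{\otimes n})}{T(\sigma^{\otimes n})^s},
\]
where $T$ ranges over tests with $T(\rho^{\otimes n})>0$. This function is finite, convex and lower semicontinuous, hence continuous on $[0,1]$. We claim that $\psi(s)=sD_\alpha(\rho\|\sigma)$ for $s=(\alpha-1)/\alpha\in(0,1)$.

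Two-outcome measurements give $\psi(s)\le sD_\alpha(\rho\|\sigma)$, and with it the first assertion. For the other inequality, take a measurement on $n$ copies with outcome distributions $p,q$. Outcomes with $p_j\le q_j$ contribute at most $1$ to $\sum_jp_j^\alpha q_j^{1-\alpha}$. Group the others according to $\lceil\log(p_j/q_j)\rceil$. By Lemma~\ref{lem:cost} there are $O(n)$ groups. Each defines a test and contributes at most $2^{\alpha-1}2^{n\alpha\psi(s)}$. Since $\psi\ge0$, letting $n\to\infty$ proves the claim.

Let $\mathcal R\subseteq\R^2$ be the closure of the set of pairs $(R,r)$ for which some test, on some number $n$ of copies, has $T(\rho^{\otimes n})\ge2^{-nR}$ and $T(\sigma^{\otimes n})\le2^{-nr}$. Tensor products of tests show that $\mathcal R$ is convex. It is stable under adding nonnegative multiples of $(1,0)$, $(0,-1)$ and $(1,1)$, the last by rescaling a test. The separation theorem therefore gives
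\[
\mathcal R=\{(R,r)\mid R\ge sr-\psi(s)\text{ for all }s\in[0,1]\}.
\]
In particular $(R^*(r),r)\in\mathcal R$. For $\epsilon>0$ take a test realizing $(R^*(r)+\epsilon,r-\epsilon)$. Its tensor powers, padded with $u$ and multiplied by $2^{-2\epsilon n}$, realize $(R^*(r)+3\epsilon,r)$ for all large $n$.
\end{proof}

\subsection{Hypothesis testing}

Given a cost, let $\beta_n^*(p)$ be the infimum of $\beta_n(T)$ over tests with $T(\rho^{\otimes n})\ge p$.

\begin{corollary}\label{cor:composite}
Inequality \eqref{eq:main} holds for every regular state and every cost. In particular, the lower and the upper limit of $-\frac1n\log\beta_n^*(p_n)$ are each the same for all sequences with $\min\{p_n,1-p_n\}\ge2^{-o(n)}$.
\end{corollary}
\begin{proof}
The quantity $\beta^*_n(p)$ is at most $1$, nonincreasing in $n$ and nondecreasing in $p$. It thus suffices to prove \eqref{eq:main} for $\gamma<1$, where it is Theorem~\ref{thm:amplification}. For two sequences $p_n,p'_n$ as in the statement, it gives $\beta_N^*(p'_N)\le2^{\gamma n}\beta_n^*(p_n)$ whenever $n$ is large and $(1+\gamma)n\le N\le(1+2\gamma)n$. Take lower and upper limits, let $\gamma\to0$, and exchange the two sequences.
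\end{proof}

For unrestricted quantum measurements and full rank $\rho$, this recovers the independence of the error threshold in the generalized quantum Stein's lemma \cite{hy,lami}. The corollary extends that property to regular states of every convex theory. For a simple alternative we can also identify the exponent.

\begin{theorem}[Stein's lemma]\label{thm:stein}
Let $\sigma$ be an interior state of a convex theory.
\begin{enumerate}[(i)]
\item If $\rho$ is regular, then $D_{1+}(\rho\|\sigma)=D_1(\rho\|\sigma)$.
\item If $\rho$ is any state, $\tau$ is an interior ancilla and $\rho_t=2^{-t}\rho+(1-2^{-t})\tau$, then $D_{1+}(\rho_t\|\sigma)=D_1(\rho_t\|\sigma)$ for all but countably many $t\ge0$.
\item Suppose that $D_{1+}(\rho\|\sigma)=D_1(\rho\|\sigma)$. Then the largest value of $T(\rho^{\otimes n})$ among tests with $T(\sigma^{\otimes n})\le2^{-nr}$ tends exponentially to $1$ if $r<D_1(\rho\|\sigma)$, and exponentially to $0$ if $r>D_1(\rho\|\sigma)$.
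\end{enumerate}
\end{theorem}
\begin{proof}
For any state $\omega$ and any test $S$ on $N$ copies, the associated two-outcome measurement gives
\begin{equation}\label{eq:binary}
ND_1(\omega\|\sigma)\ge-S(\omega^{\otimes N})\log S(\sigma^{\otimes N})-1 .
\end{equation}

(i): Let $r=D_{1+}(\rho\|\sigma)$, so that $R^*(r)=0$. By Proposition~\ref{prop:exponent}, for every $c>0$ and large $n$ there are tests with $T(\rho^{\otimes n})\ge2^{-cn}$ and $T(\sigma^{\otimes n})\le2^{-nr}$. Theorem~\ref{thm:amplification} and \eqref{eq:binary} give $D_1(\rho\|\sigma)\ge(r-\gamma)/(1+\gamma)$ for every $\gamma\in(0,1)$.

(ii): For $t<t'$ we have $\rho_{t'}=(1-\delta)\rho_t+\delta\tau$ with $\delta=1-2^{t-t'}$, and $\log(1+\delta L)\le L(t'-t)$. Repeat the argument for (i) with Corollary~\ref{cor:noisy} and the cost bound of Theorem~\ref{thm:flat}. Letting the exponent of the acceptance probability tend to zero, and then $\gamma$, we obtain
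\[
D_{1+}(\rho_{t'}\|\sigma)-Lt'\le D_1(\rho_t\|\sigma)-Lt\le D_{1+}(\rho_t\|\sigma)-Lt .
\]
Thus $t\mapsto D_{1+}(\rho_t\|\sigma)-Lt$ is nonincreasing, and the claimed equality holds at each of its points of continuity.

(iii): If $r<D_1(\rho\|\sigma)$, choose a measurement on a block of copies whose Kullback--Leibler divergence per copy exceeds $r$. Repeat it independently and apply a likelihood ratio test with a threshold strictly between the two values. The Chernoff bound shows that the type I error decays exponentially. If $r>D_{1+}(\rho\|\sigma)$, then $R^*(r)>0$ and Proposition~\ref{prop:exponent} applies.
\end{proof}

\subsection{Pair transformations}

A \emph{channel} from $n$ copies to a quantum system is a linear map $\Gamma$ from $V^{\otimes n}$ to Hermitian operators such that $\Tr\Gamma(\cdot)=u_n$ and $\Tr(Y\Gamma(\cdot))\in E_n$ for all $Y\ge0$. Performing a measurement and preparing a density operator that depends on the outcome is a channel. Given density operators $\rho',\sigma'$ and a rate $\kappa>0$, put $m=\lceil\kappa n\rceil$ and let $p_n(\kappa)$ be the supremum of those $p$ for which some channel satisfies
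\begin{equation}\label{eq:pairs}
\Gamma(\rho^{\otimes n})\ge p\,{\rho'}^{\otimes m},\qquad\Gamma(\sigma^{\otimes n})={\sigma'}^{\otimes m}.
\end{equation}

\begin{theorem}\label{thm:pairs}
Let $\sigma$ be an interior state of a convex theory, and let $\rho$ be a regular state or, more generally, a state with $D_{1+}(\rho\|\sigma)=D_1(\rho\|\sigma)$. Let $\rho'\ne\sigma'$ be density operators with $\sigma'$ invertible, and
\begin{equation}
\kappa^*=\inf_{\alpha>1}\frac{D_\alpha(\rho\|\sigma)}{\sD_\alpha(\rho'\|\sigma')}.
\end{equation}
If $\kappa<\kappa^*$, then $p_n(\kappa)\to1$ exponentially, and measure-and-prepare channels suffice. If $\kappa>\kappa^*$, then $p_n(\kappa)\to0$ exponentially.
\end{theorem}
\begin{proof}
Write $D_\alpha=D_\alpha(\rho\|\sigma)$, $D'_\alpha=\sD_\alpha(\rho'\|\sigma')$, and $D'=\lim_{\alpha\downarrow1}D'_\alpha>0$. Use $\bar\rho=\bar\rho_m$ and $\nu=\nu_m$ from Lemma~\ref{lem:pinching}.

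Suppose that \eqref{eq:pairs} holds, and measure the output in a common eigenbasis of $\bar\rho$ and ${\sigma'}^{\otimes m}$. In this basis ${\rho'}^{\otimes m}$ and $\bar\rho$ have the same diagonal. Hence \eqref{eq:pinched} gives
\[
2^{n(\alpha-1)D_\alpha}\ge(p/\nu)^\alpha\,2^{m(\alpha-1)D'_\alpha}.
\]
If $\kappa>\kappa^*$, then $\kappa D'_\alpha>D_\alpha$ for some $\alpha>1$, so $p$ is exponentially small.

Now let $\kappa<\kappa^*$ and $\Delta=(\kappa^*-\kappa)D'>0$. Then $D_\alpha\ge\kappa D'_\alpha+\Delta$ for all $\alpha>1$, and by the hypothesis also $D_1\ge\kappa D'+\Delta$. In the rest of the proof $n$ is large. We prepare the typical part of the target with its coherences intact, and we overproduce a pinched version of its tail.

\emph{Splitting the target.} Let $\ell=\lceil n(\kappa D'+\Delta/3)\rceil$. Let $\Pi_0$ and $\Pi_j$, $j\ge1$, be the spectral projections of $\bar\rho({\sigma'}^{\otimes m})^{-1}$ for the intervals $[0,2^\ell]$ and $(2^{\ell+j-1},2^{\ell+j}]$. From now on $j\ge1$ ranges over the nonzero projections, whose number is bounded by a positive integer $J=O(n)$. Write
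\[
x_j=\Tr\Pi_j\bar\rho=2^{-nR_j},\qquad y_j=\Tr\Pi_j{\sigma'}^{\otimes m}=2^{-nr_j}.
\]
Convexity and \eqref{eq:pinched} give
\begin{equation}\label{eq:shell}
x_j^\alpha y_j^{1-\alpha}\le2^{m(\alpha-1)D'_\alpha}.
\end{equation}
Using $x_j\ge2^\ell y_j$ and a fixed $\alpha$ close to $1$, we get $R_j\ge c_1$ for a constant $c_1>0$. Since $\sigma'$ is invertible, $0\le r_j\le C$ for a constant $C$.

\emph{Choosing tests.} We have $D_\alpha\ge\frac mnD'_\alpha+\Delta/2$ for all $\alpha>1$. With $s=(\alpha-1)/\alpha$, \eqref{eq:shell} therefore implies
\[
s(r_j-D_\alpha)\le\min\{R_j-s\Delta/2,\ sC\}.
\]
Use the second bound for $s\le c_1/(2C)$ and the first one otherwise. This shows that $R^*(r_j)\le R_j-c_2$ for a constant $c_2>0$. Round each $r_j$ up to a point of a fixed finite grid of spacing $c_2/4$, and apply Proposition~\ref{prop:exponent} at the grid points. Since $R^*$ is $1$-Lipschitz, we obtain tests $S_j$ with
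\begin{equation}
S_j(\rho^{\otimes n})\ge2^{c_2n/2}x_j,\qquad S_j(\sigma^{\otimes n})\le y_j .
\end{equation}
By Theorem~\ref{thm:stein}(iii) there are also $c_0>0$ and a test $S_0$ with
\begin{equation}
S_0(\rho^{\otimes n})\ge1-2^{-c_0n},\qquad S_0(\sigma^{\otimes n})\le2^{-n(\kappa D'+2\Delta/3)}.
\end{equation}

\emph{The channel.} Let $\eta=2^{-c_2n/5}$ and
\begin{equation}
\Gamma_0(\cdot)=(1-\eta)S_0(\cdot)\,\Pi_0{\rho'}^{\otimes m}\Pi_0+\frac\eta J\sum_jS_j(\cdot)\frac{\Pi_j\bar\rho}{x_j}.
\end{equation}
Then $\Tr\Gamma_0(\cdot)$ is a test. The inequalities
\[
\Pi_0{\rho'}^{\otimes m}\Pi_0\le\nu2^\ell\,\Pi_0{\sigma'}^{\otimes m},\qquad\frac{y_j}{x_j}\Pi_j\bar\rho\le2\,\Pi_j{\sigma'}^{\otimes m}
\]
show that $\Gamma_0(\sigma^{\otimes n})\le{\sigma'}^{\otimes m}$. Let $\Pi^\perp=\sum_j\Pi_j$ be the complement of $\Pi_0$. Since $\eta2^{c_2n/2}/J\ge\nu/\eta$, the pinching inequality gives
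\[
\Gamma_0(\rho^{\otimes n})\ge(1-\eta)(1-2^{-c_0n})\,\Pi_0{\rho'}^{\otimes m}\Pi_0+\eta^{-1}\Pi^\perp{\rho'}^{\otimes m}\Pi^\perp .
\]
Every $Y\ge0$ satisfies $Y\le(1+\eta)(\Pi_0Y\Pi_0+\eta^{-1}\Pi^\perp Y\Pi^\perp)$. Therefore
\[
\Gamma_0(\rho^{\otimes n})\ge\frac{(1-\eta)(1-2^{-c_0n})}{1+\eta}\,{\rho'}^{\otimes m}.
\]
Finally, on the remaining outcome $u_n-\Tr\Gamma_0(\cdot)$ prepare the normalization of ${\sigma'}^{\otimes m}-\Gamma_0(\sigma^{\otimes n})$, or any state if this operator is zero. The result is a measure-and-prepare channel that satisfies \eqref{eq:pairs} with $1-p$ exponentially small.
\end{proof}

\begin{corollary}
Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be pairs of finite dimensional density operators, where in each pair the support of the first is contained in that of the second, and $\rho'\ne\sigma'$. For every positive rate $\kappa$ below \eqref{eq:pvw} there is a $c>0$ such that, for all large $n$, a completely positive trace preserving map satisfies \eqref{eq:pairs} with $p=1-2^{-cn}$.
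\end{corollary}
\begin{proof}
Restrict to the supports of $\sigma$ and $\sigma'$. In quantum theory $D_\alpha=\sD_\alpha$ for $\alpha>1$ \cite{mo}, and $D_1$ is the Umegaki relative entropy \cite{hp}. Thus $D_{1+}=D_1$ for every $\rho$, and Theorem~\ref{thm:pairs} applies. Measure-and-prepare channels are completely positive.
\end{proof}

\subsection{Entanglement distillation}

The test in Theorem~\ref{thm:amplification} may be the event that a probabilistic protocol succeeds. We illustrate this in example (c), with either separable or PPT maps as the free maps. Let $\Phi_\ell$ denote $\ell$ Bell pairs, and let $F_n(R)$ be the supremum of $\Tr\Phi_{\lceil Rn\rceil}\Gamma(\rho^{\otimes n})$ over free channels $\Gamma$. The distillable entanglement $E_{\mathrm d}(\rho)$ for this class of operations \cite{rains} is the supremum of the rates $R\ge0$ with $F_n(R)\to1$.

\begin{theorem}\label{thm:distillation}
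Let $\rho$ be a full rank bipartite density operator, and let the free maps be the separable or the PPT maps. If $R>E_{\mathrm d}(\rho)$, then $F_n(R)\to0$ exponentially.
\end{theorem}
\begin{proof}
Suppose that $R>0$ and that, along a subsequence, free channels achieve fidelity $2^{-o(n)}$ with $\ell=\lceil Rn\rceil$ Bell pairs. We show that $E_{\mathrm d}(\rho)\ge R$. Fix $0<\gamma<\min\{1,R/2\}$ and let $j=\lceil2\gamma n\rceil$.

After the channel, the parties apply the $U\otimes\bar U$ twirl, measure their first $j$ qubits in the computational basis, and accept if the outcomes agree. The state $\Phi_\ell$ is always accepted and leaves $\Phi_{\ell-j}$. The normalized projection onto its orthogonal complement is accepted with probability $\epsilon=(4^\ell2^{-j}-1)/(4^\ell-1)\le2^{-j}$. The accepting branch is thus a free map of the form
\begin{equation}
\Gamma_1(X)=A(X)\,\Phi_{\ell-j}+\epsilon\,(\Tr X-A(X))\,\chi,
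\end{equation}
where $\chi$ is a density operator, $0\le A(X)\le\Tr X$ for $X\ge0$, and $A(\rho^{\otimes n})\ge2^{-o(n)}$. The rejecting branch is also free, so $T=\Tr\Gamma_1(\cdot)$ is a test, and $T(\rho^{\otimes n})\ge2^{-o(n)}$.

Conditioned on acceptance, the infidelity is at most $\epsilon/A(\rho^{\otimes n})\to0$. Repeating the protocol on many blocks and keeping the first success yields a Bell pair with arbitrarily small error. By Lemma~\ref{lem:regular}, $\rho$ is regular with a free map $P$.

Theorem~\ref{thm:amplification} now provides a free trace-nonincreasing map $W$ and $\lambda\le2^{\gamma n}$ such that $T'=\lambda\,T\circ W$ is a test on $n'=\lceil(1+\gamma)n\rceil$ copies, with $T'(\rho^{\otimes n'})\ge1-2^{-cn}$. For a product state $\pi$, the map
\[
X\mapsto\lambda\,\Gamma_1(W(X))+(\Tr X-T'(X))\,\pi
\]
is therefore a free channel. On $\rho^{\otimes n'}$ its fidelity with $\Phi_{\ell-j}$ is at least $1-\xi$, where $\xi=2^{-cn}+\lambda\epsilon\le2^{-cn}+2^{-\gamma n}$.

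After twirling, the output has maximally mixed marginals and entropy at most $1+2\xi(\ell-j)$. The hashing inequality \cite{dw} states that the marginal entropy minus the joint entropy is an achievable distillation rate under LOCC. Applying it to independent blocks gives $n'E_{\mathrm d}(\rho)\ge(1-2\xi)(\ell-j)-1$. In the limit, $E_{\mathrm d}(\rho)\ge(R-2\gamma)/(1+\gamma)$, and $\gamma$ can be taken arbitrarily small.
\end{proof}

\end{document}
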